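\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\def\R{\mathbb R}
\def\EE{\mathbb E}
\def\vol{\operatorname{vol}}

\begin{document}
\title{Oracle Complexity of Gradient-Free Minimization Between Two Copies of an Even Convex Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimization Between Two Copies of an Even Convex Function}
\institute{}
\maketitle

\begin{abstract}
We study how many values of a non-convex function on $\R^d$ are needed to find its global minimum, if the function lies between a known even convex model and the same model stretched $k$ times, both centered at the unknown minimizer.
In the first part of the paper the model is arbitrary. We give a deterministic comparison-based method that reaches relative accuracy $\varepsilon$ with $\mathcal O(d^3\ln^2(1/\varepsilon))\left(\frac{k+1}{2}\right)^d$ oracle calls, and show that for small $\varepsilon$ every method needs at least $\frac23\left(\frac{k-1}{2}\right)^d-1$ calls.
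In the second part the model is a squared norm, and the convergence is linear. For the maximum norm the base of the exponent is exactly $\lfloor\frac{k+1}{2}\rfloor$. Hence neither of the constants $\pm1$ can be improved, and the cost of halving the distance to the solution jumps from $\mathcal O(d)$ to order at least $2^d$ at $k=3$. For the $\ell_p$-norm this cost is polynomial exactly when $k-1=\mathcal O(d^{-1/2})$ if $1\le p<2$, and exactly when $k-1=\mathcal O((\ln d/d)^{1/p})$ if $2\le p<\infty$. For the worst norm the threshold has order $\ln d/d$. Only oracle calls are counted, and they may be made anywhere in $\R^d$.
\end{abstract}

\section{Introduction}

A non-convex function can be minimized globally when it resembles a simple function at every scale. Bazarova, Beznosikov and Gasnikov \cite{BBG} called a function ``good'' if
\[
\frac\mu2\|x-x^*\|_2^2\le f(x)-f(x^*)\le\frac L2\|x-x^*\|_2^2 .
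\]
Their grid method shrinks the search region $\alpha$ times with $\mathcal O((\alpha\sqrt{dL/\mu})^d)$ function values. For ``very good'' functions, where $L/\mu=1+\mathcal O(1/d)$, they need only $\mathcal O(d)$ values per iteration. They asked what happens when parabolas are replaced by other functions and their combinations. Their results also leave open how much of the exponential cost is necessary and where the polynomial regime ends.

\textbf{In the first part} we allow any even convex model. Let $d\ge2$, $k\ge1$, and let $g:\R^d\to[0,\infty)$ be convex, even and equal to zero exactly at the origin. We solve $\min_{x\in\R^d}f(x)$ under the single condition
\begin{equation}\label{good}
g\left(\frac{x-x^*}{k}\right)\le f(x)-f(x^*)\le g(x-x^*)\qquad\text{for all }x\in\R^d .
\end{equation}
The method knows $g$, $k$ and a bounded set $D$ containing $x^*$. It does not know $f(x^*)$. It may request the value of $f$ at any point of $\R^d$, whereas \cite{BBG} works inside a cube. Accuracy is measured relative to a number $\Delta>0$ such that
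\begin{equation}\label{Delta}
g(5d\,x)\le\Delta\quad\text{for all }x\in D .
\end{equation}
A point is an \emph{$\varepsilon$-solution} if $f(x)-f(x^*)\le\varepsilon\Delta$.

The parabolic condition corresponds to $g=\frac L2\|\cdot\|_2^2$ and $k=\sqrt{L/\mu}$. Other admissible models are positive definite quadratics, powers $\|\cdot\|^r$ of norms with $r\ge1$, Huber functions, and all their sums and maxima. Since $g(y/k)\le g(y)/k$, condition \eqref{good} also covers a known convex function with an unknown shift, observed up to an adversarial factor in $[1/k,1]$.

\textbf{In the second part} the model is a squared norm. Let $X=(\R^d,\|\cdot\|)$ have unit ball $B$. With $g=k^2\|\cdot\|^2$, condition \eqref{good} reads
\begin{equation}\label{norm}
\|x-x^*\|^2\le f(x)-f(x^*)\le k^2\|x-x^*\|^2 .
\end{equation}
This class is invariant under shifts and rescaling, so we study one \emph{halving}: given $x^*\in B$, find $x$ with $\|x-x^*\|\le1/2$. Let $Q(X,k)$ be the least $N$ such that a randomized method with at most $N$ calls does this with probability at least $2/3$ for every $f$ satisfying \eqref{norm}. Clearly $Q\ge1$, and $Q$ is non-decreasing in $k$. All our upper bounds are attained by deterministic methods, so repeating them gives linear convergence.

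\subsection{Our contribution and related works}

The main result of \textbf{the first part} holds for every model (Theorems \ref{th:upper} and \ref{th:lower}). If $D$ contains a neighborhood of the origin and $\varepsilon$ is small enough, then the optimal number $N$ of calls for an $\varepsilon$-solution satisfies
\begin{equation}\label{main}
\frac23\left(\frac{k-1}{2}\right)^d-1\;\le\;N\;\le\;C\,d^3\ln^2\frac1\varepsilon\,\left(\frac{k+1}{2}\right)^d
\end{equation}
with an absolute constant $C$. The upper bound is the substantial half. It rests on a geometric lemma which finds two heavy and distant translates of a convex body for an arbitrary distribution of candidates.

Earlier methods for classes of this type cover the search region by small cells. This is the approach of \cite{BBG} and of optimistic optimization \cite{Munos}. For a general norm, the economical coverings of \cite{RZ} bring its base down to $k+1$, which is twice ours. The closest work is by Cabello and Giannopoulos \cite{CG}. They search for a point in Euclidean space from $k$-approximate distances and pay for the length of the path. They use $(5k)^d$ points per halving and prove a lower bound of roughly $(k/4)^{d-1}$ on the competitive ratio for $k\ge4$. Our lower bound in \eqref{main} is a volume argument of the same kind. Moran and Nesterova \cite{MN} study the limiting accuracy of approximate distance queries in metric spaces.

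Discarding a fixed share of candidates at each step is the scheme of generalized binary search \cite{Nowak}. Separated heavy sets appear in the ring separators of \cite{IM}, and Lim and Auer \cite{LA} use them for search by comparisons at the cost of a factor $(14d)^d$. What is new here is the optimal trade-off between mass and separation.

\textbf{The second part} shows how the answer depends on the norm (Theorems \ref{th:cube}--\ref{th:worst}). Put $\delta=k-1$.

\begin{center}
\begin{tabular}{l|l|l}
Norm & Order of $\ln Q$ & $Q$ is polynomial in $d$ iff\\ \hline
$\ell_\infty$, fixed $k$ & $d\ln\lfloor (k+1)/2\rfloor$ & $k<3$\\
$\ell_p$, $2\le p<\infty$, small $\delta$ & $d\delta^p$ & $\delta=\mathcal O((\ln d/d)^{1/p})$\\
$\ell_p$, $1\le p<2$, small $\delta$ & $d\delta^2\ln(1/\delta)$ & $\delta=\mathcal O(d^{-1/2})$\\
worst norm, $\delta\le1$ & $d\delta$ & $\delta=\mathcal O(\ln d/d)$
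\end{tabular}
\end{center}

The middle column omits additive terms $\mathcal O(\ln d)$. Its last three rows also omit constant factors, which may depend on $p$. The first row shows that both bases in \eqref{main} are sharp in the sense of Corollary \ref{cor:sharp}. The scale $1/d$ from \cite{BBG} turns out to be correct, up to a logarithm, for the worst norm, but it is too small for every $\ell_p$.

When the convex function is unknown, annealing tolerates errors of order about $1/d$ in polynomial time \cite{BLNR,MV}, and lower bounds for inexact convex optimization are given in \cite{SV,RL}. Mangoubi and Vishnoi \cite{MV} ask whether the level $1/d$ is necessary for relative errors. Theorem \ref{th:worst} shows that it is, up to a logarithm, even if the function is a known norm with an unknown shift. In the Euclidean case the scale $d^{-1/2}$ is familiar from \cite{RL} and from reconstruction by noisy linear queries \cite{DN}. We include $p=2$ only to complete the picture.

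\section{``Good'' functions with an arbitrary model}\label{sec:good}

Write $G_t=\{y:g(y)\le t\}$ for $t>0$. These sets are origin-symmetric convex bodies, and convexity gives
\begin{equation}\label{levels}
G_{\lambda t}\subset\lambda G_t\qquad(\lambda\ge1).
\end{equation}
We use the Brunn--Minkowski inequality in the form
\[
\vol((1-\lambda)U+\lambda V)\ge\vol(U)^{1-\lambda}\vol(V)^\lambda,\qquad0<\lambda<1 .
\]

\subsection{Method intuition on a cube}

The method is built from \emph{duels}. If $x-x'\notin(k+1)G_t$ and $x^*\in x+G_t$, then $x'-x^*\notin kG_t$, and \eqref{good} gives $f(x')>f(x^*)+t\ge f(x)$. Therefore
\begin{equation}\label{duel}
x-x'\notin(k+1)G_t\ \text{ and }\ f(x)\ge f(x')\quad\Longrightarrow\quad x^*\notin x+G_t .
\end{equation}
So one comparison removes the neighborhood of the loser. A duel is useful if both neighborhoods contain many candidates for $x^*$.

Informally, let the candidates fill $[-1,1]^d$ and let $G_t=[-r,r]^d$. The centers of the translates of $G_t$ that meet the candidates fill a cube with edge $2+2r$. On average such a translate holds a share $(r/(1+r))^d$ of the candidates. Opposite centers can duel once $2+2r$ exceeds $(k+1)r$, and at this moment the share equals $(2/(k+1))^d$.

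After many duels the remaining candidates form an irregular set, and this calculation no longer applies. We show that a suitable level $t$ nevertheless gives almost the same share.

\subsection{Theoretical analysis in $\R^d$}

\begin{lemma}\label{lem:two}
Let $\gamma=\frac1{4d}$, $b\ge1$, $n\ge1$, and let $K_0\subset\dots\subset K_n$ be origin-symmetric convex bodies with $K_{i+1}\subset(1+\gamma)K_i$. Let $\nu$ be a finitely supported probability measure on $\gamma K_n$, and put $q=b^{-d}/(60dn)$. Then at least one of the following holds:
\begin{itemize}
\item[(a)] $\nu(x+K_0)\ge q$ for some $x$;
\item[(b)] for some $i<n$ there are $x,x'$ with $x-x'\notin2bK_i$ such that both $x+(1+\gamma)K_i$ and $x'+(1+\gamma)K_i$ have measure at least $q$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that both statements fail. Consider the compact sets of heavy centers
\[
A_i=\{x:\nu(x+K_i)\ge q\},\qquad A_i^+=\{x:\nu(x+(1+\gamma)K_i)\ge q\}.
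\]
We have $A_i+\gamma K_i\subset A_i^+$ and $A_{i+1}\subset A_i^+$. Since (a) fails, $A_0$ is empty. Since (b) fails, $\frac12A_i^+-\frac12A_i^+\subset bK_i$ for $i<n$. The Brunn--Minkowski inequality then gives
\[
\vol(A_i^+)\le b^d\vol(K_i).
\]
For a point $z$ define
\[
\alpha_i(z)=\frac{\vol(A_i\cap(z+K_i))}{\vol(K_i)},\qquad
\beta_i(z)=\frac{\vol(A_i^+\cap(z+K_i))}{\vol(K_i)}\ge\alpha_i(z).
\]
By Fubini's theorem and the symmetry of $K_i$,
\[
\int(\beta_i-\alpha_i)\,d\nu=\frac1{\vol(K_i)}\int_{A_i^+\setminus A_i}\nu(x+K_i)\,dx\le qb^d=\frac1{60dn}.
\]
Summing over $i<n$, we find a point $z$ in the support of $\nu$ such that
\begin{equation}\label{gap}
\beta_i(z)-\alpha_i(z)\le\frac1{60d}\qquad\text{for all }i<n .
\end{equation}
We fix this $z$ and prove by induction that $\alpha_i<1/2$ for all $i\le n$. The base is $\alpha_0=0$.

Let $\alpha_i<1/2$ and $U=(A_i-z)\cap K_i$. The set $(1-\frac\gamma2)U+\frac\gamma2K_i$ lies in $K_i$. It also lies in $U+\gamma K_i\subset A_i^+-z$. By the Brunn--Minkowski inequality,
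\[
\beta_i\ge\alpha_i^{1-\gamma/2}\ge2^{\gamma/2}\alpha_i\ge\left(1+\frac1{12d}\right)\alpha_i .
\]
Hence $\alpha_i\le12d(\beta_i-\alpha_i)$, and \eqref{gap} yields $\beta_i\le13/60$. The layer $K_{i+1}\setminus K_i$ occupies at most a share $1-(1+\gamma)^{-d}\le1/4$ of $K_{i+1}$. Since $A_{i+1}\subset A_i^+$, we get
\[
\alpha_{i+1}\le\beta_i+\frac14<\frac12 .
\]
This completes the induction.

On the other hand, the support of $\nu$ lies in $z+2\gamma K_n$. Therefore $A_n\supset z+(1-2\gamma)K_n$, and $\alpha_n\ge(1-2\gamma)^d\ge1/2$. This is a contradiction.
\qed
\end{proof}

\begin{algorithm}[H]
\caption{{\tt Duel Search}}\label{alg1}
\begin{algorithmic}
\State {\bf Input:} $g$, $k$, $D$, $\Delta$ from \eqref{good}, \eqref{Delta} and accuracy $\varepsilon\in(0,1/2]$.
\State Let $\gamma:=\frac1{4d}$, $n:=\lceil5d\ln(1/\varepsilon)\rceil$, $b:=\frac{k+1}2(1+2\gamma)$.
\State Let $t_i:=(1+\gamma)^i\varepsilon\Delta$ and $K_i:=(1+2\gamma)^{-1}G_{t_i}$ for $i=0,\dots,n$.
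\State Let $S$ be a maximal subset of $D$ with $z-z'\notin\gamma K_0$ for distinct $z,z'\in S$.
\While{$S\ne\emptyset$}
  \State Apply Lemma \ref{lem:two} to the uniform measure on $S$.
  \If{(a) holds}
    \State Compute $f(x)$ and remove $x+K_0$ from $S$.
  \Else
    \State Compute $f(x)$, $f(x')$ and name the points so that $f(x)\ge f(x')$.
    \State Remove $x+(1+\gamma)K_i$ from $S$.
  \EndIf
\EndWhile
\State {\bf Output:} a queried point with the smallest value.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
For every even convex model $g$ vanishing exactly at the origin and every $f$ satisfying \eqref{good} with $x^*\in D$, {\tt Duel Search} returns an $\varepsilon$-solution. It makes at most
\[
C\,d^3\ln^2\frac1\varepsilon\,\left(\frac{k+1}2\right)^d
\]
oracle calls, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
First we check the conditions of the lemma. By \eqref{levels}, $K_i\subset K_{i+1}\subset(1+\gamma)K_i$. Since $\ln(1+\gamma)\ge\frac1{5d}$, we have $t_n\ge\Delta$. Also $1+2\gamma\le5/4$. So \eqref{Delta} gives $5dD\subset G_\Delta\subset\frac54K_n$, that is, $D\subset\gamma K_n$.

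In the same way $G_\Delta\subset\varepsilon^{-1}G_{t_0}$ gives $D\subset\varepsilon^{-1}\gamma K_0$. The usual packing argument shows that initially $|S|\le(3/\varepsilon)^d$.

By maximality, some $z^*\in S$ satisfies $x^*-z^*\in\gamma K_0$. If $z^*$ were removed in a duel, then
\[
x^*\in x+(1+2\gamma)K_i=x+G_{t_i}.
\]
But $2bK_i=(k+1)G_{t_i}$, so this contradicts \eqref{duel}. Thus $z^*$ is removed in case (a). The point $x$ queried at that step satisfies $x-x^*\in G_{t_0}$, so it is an $\varepsilon$-solution. The output is at least as good.

Each iteration removes at least a share $q$ of $S$. Hence there are at most
\[
1+\frac{\ln|S|}q\le1+60\,d^2n\,b^d\ln\frac3\varepsilon
\]
iterations, each with at most two calls. Finally, $b^d\le\sqrt e\,(\frac{k+1}2)^d$.
\qed
\end{proof}

\begin{corollary}\label{cor:norm}
For every norm, $Q(X,k)\le C\,d^3\ln^2(dk)\left(\frac{k+1}2\right)^d$. Repeating the halving $\lceil\log_2(1/\varepsilon)\rceil$ times gives a point within distance $\varepsilon$ of $x^*$.
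\end{corollary}

\begin{proof}
Apply Theorem \ref{th:upper} with $g=k^2\|\cdot\|^2$, $D=B$, $\Delta=25d^2k^2$ and accuracy $1/(4\Delta)$. By \eqref{norm}, the output is within $1/2$ of $x^*$. Then shift, rescale and repeat.
\qed
\end{proof}

\textbf{Remark.} The method only compares values, so it works unchanged when the oracle returns an unknown strictly increasing function of $f$. We do not claim that the choice of duels is computationally cheap.

\begin{theorem}\label{th:lower}
Let $g$ be as in Theorem \ref{th:upper}, $k>1$ and $D\supset\frac{k-1}2G_{2\varepsilon\Delta}$. Suppose that a randomized method with at most $N$ calls finds an $\varepsilon$-solution with probability at least $2/3$ for every $f$ satisfying \eqref{good} with $x^*\in D$. Then $N\ge\frac23\left(\frac{k-1}2\right)^d-1$.
\end{theorem}

\begin{proof}
Put $t=2\varepsilon\Delta$ and $Z=\frac{k-1}2G_t$. For $z\in Z$ define
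\[
h(x)=\max\Big\{t,\ \max_{z'\in Z}g\Big(\frac{x-z'}k\Big)\Big\},\qquad f_z(x)=\min\{h(x),\,g(x-z)\}.
\]
The function $f_z$ satisfies \eqref{good} with $x^*=z$ and $f_z(z)=0$.

Suppose that $s=g(x-z)\ge t$. Then $x-z'\in G_s+(k-1)G_t\subset kG_s$ for all $z'\in Z$. Hence $h(x)\le s$ and $f_z(x)=h(x)\ge t$.

Fix the random bits and run the method on $h$, stopping it after $N$ calls. Its queries and its output are at most $N+1$ points that do not depend on $z$. If none of them lies in $z+G_t$, then the run on $f_z$ is identical and fails. For $z$ uniform on $Z$, the probability of success is thus at most $(N+1)(\frac2{k-1})^d$.
\qed
\end{proof}

\section{The maximum norm}\label{sec:cube}

From now on $f$ satisfies \eqref{norm}. Let $m=\lfloor\frac{k+1}2\rfloor$, so that $2m-1\le k<2m+1$. The next method treats the coordinates in turn, as {\tt Direction BBS} of \cite{BBG} does. It compares two grids placed outside opposite faces of the current cube.

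\begin{algorithm}[H]
\caption{{\tt Face Search} (one sweep, the cube is normalized to $[-1,1]^d$)}\label{alg2}
\begin{algorithmic}
\State Let $\lambda:=\frac{2m+1-k}{4m}$ and $T:=\{-1+\frac{2j-1}m:\ j=1,\dots,m\}$.
\For{$i=1,\dots,d$}
  \State $\Gamma^\pm:=\{x:\ x_i=\pm(1-\lambda+\frac1m),\ x_j\in T\text{ for }j\ne i\}$.
  \State If $\min_{\Gamma^+}f<\min_{\Gamma^-}f$, put $c_i:=\lambda/2$. Otherwise put $c_i:=-\lambda/2$.
\EndFor
\State {\bf Output:} the cube $c+(1-\lambda/2)[-1,1]^d$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

All remaining lower bounds use the following standard hiding argument.

\begin{lemma}\label{lem:hide}
Let $\nu$ be a probability measure on $RB$ and let $h:\R^d\to[0,\infty)$. Suppose that for every $x$
\[
\nu\{z:\|x-z\|\le h(x)\le k\|x-z\|\}\ge1-q,\qquad\nu\left(x+\tfrac R2B\right)\le\tfrac12 .
\]
Then $Q(X,k)\ge1/(6q)$. The second condition holds if $\nu$ is uniform on $RB$. It also holds if $\nu$ is symmetric and supported on the sphere of radius $R$.
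\end{lemma}

\begin{proof}
Let $f_z(x)$ be the square of the median of the three numbers $\|x-z\|$, $h(x)$, $k\|x-z\|$. It satisfies \eqref{norm} with $x^*=z$. Fix the random bits of a method with $N$ calls and draw $z\sim\nu$. With probability at least $1-Nq$, the runs on $f_z$ and on $h^2$ coincide. The output of the second run is within $R/2$ of $z$ with probability at most $1/2$. So $2/3\le Nq+1/2$.

For the uniform measure, the second condition follows by comparing volumes. For a symmetric measure on the sphere, a ball of radius $R/2$ cannot contain both $z$ and $-z$.
\qed
\end{proof}

\begin{theorem}\label{th:cube}
For all $d\ge2$ and $k\ge1$, with $m=\lfloor\frac{k+1}2\rfloor$,
\[
\frac16\,m^d\le Q(\ell_\infty^d,k)\le\frac{24\,d}{2m+1-k}\,m^d .
\]
\end{theorem}

\begin{proof}
Note that $0<\lambda\le\frac1{2m}$. Suppose that $x_i^*\ge1-\lambda$. Then some point of $\Gamma^+$ is within $1/m$ of $x^*$. Every point of $\Gamma^-$ is at distance at least
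\[
2-2\lambda+\frac1m=\frac{2m+1+k}{2m}>\frac km .
\]
So $\min_{\Gamma^+}f<\min_{\Gamma^-}f$. If $x_i^*\le-1+\lambda$, the opposite strict inequality holds. Hence the output cube contains $x^*$. A sweep costs $2dm^{d-1}$ calls, and $\lceil2/\lambda\rceil\le3/\lambda$ sweeps halve the radius. This proves the upper bound.

The lower bound is trivial for $m=1$. For $m\ge2$ put $R=m-1$, let $\nu$ be uniform on $\{-R,-R+2,\dots,R\}^d$, and let $h(x)=R+\|x\|$. Always $h(x)\ge\|x-z\|$. If $\|x-z\|\ge1$, then
\[
h(x)\le2R+\|x-z\|\le(2m-1)\|x-z\|\le k\|x-z\| .
\]
At most one grid point has $\|x-z\|<1$. A ball of radius $R/2$ has measure at most $(\lceil m/2\rceil/m)^d\le4/9$. So Lemma \ref{lem:hide} applies with $q=m^{-d}$.
\qed
\end{proof}

\begin{corollary}\label{cor:sharp}
For fixed $k$ we have $Q(\ell_\infty^d,k)^{1/d}\to\lfloor\frac{k+1}2\rfloor$ as $d\to\infty$. The base $\frac{k+1}2$ is attained at every odd integer $k$. The base $\frac{k-1}2$ is approached as $k$ increases to an odd integer $2m+1\ge3$.
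\end{corollary}

\textbf{Remark.} For every norm, Lemma \ref{lem:hide} with the uniform measure on $B$ and $h(x)=1+\|x\|$ gives $Q\ge\frac16(\frac{k-1}2)^d$. Indeed, $h(x)\le2+\|x-z\|\le k\|x-z\|$ unless $\|x-z\|<\frac2{k-1}$. So no norm has polynomial complexity for a fixed $k>3$, and the threshold of the maximum norm is the largest possible.

\section{Which functions are ``very good''}\label{sec:very}

We now locate the end of the polynomial regime for other norms. Write $k=1+\delta$ and
\[
\omega_p(\delta)=\begin{cases}\delta^2\ln(1/\delta),&1\le p<2,\\ \delta^p,&2\le p<\infty.\end{cases}
\]

\subsection{The $\ell_p$-norms}

\begin{theorem}\label{th:lp}
For each $p\in[1,\infty)$ there are $c_p,C_p,\delta_p>0$ such that for all $d\ge2$ and $0<\delta\le\delta_p$
\[
c_p\,d^{-2}\exp\big(c_p\,d\,\omega_p(\delta)\big)\le Q(\ell_p^d,1+\delta)\le d^{C_p}\exp\big(C_p\,d\,\omega_p(\delta)\big).
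\]
\end{theorem}

The proof is in the Appendix. The logarithm for $p<2$ appears because the mass of $x^*$ can be spread over about $\ln(1/\delta)$ scales of coordinate size, while each coordinate of a query is sensitive mainly to its own scale.

\begin{corollary}
For fixed $p$ and $\delta=\delta(d)$, the complexity $Q(\ell_p^d,1+\delta)$ is polynomial in $d$ if and only if $\delta=\mathcal O(d^{-1/2})$ when $1\le p<2$, and if and only if $\delta=\mathcal O((\ln d/d)^{1/p})$ when $2\le p<\infty$.
\end{corollary}

\begin{proof}
For $\delta\le\delta_p$, solve $d\,\omega_p(\delta)=\mathcal O(\ln d)$. For larger $\delta$, use monotonicity in $k$.
\qed
\end{proof}

\subsection{The worst norm}

Corollary \ref{cor:norm} gives $Q\le\mathrm{poly}(d)\,e^{d\delta/2}$ for every norm when $\delta\le1$. This exponent is optimal up to a constant factor. The example is a random convex hull of the kind introduced by Gluskin \cite{Gluskin}.

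\begin{theorem}\label{th:worst}
There is $c>0$ such that for all $d\ge2$ and $0<\delta\le1$ some norm on $\R^d$ has $Q(X,1+\delta)\ge c\,d^{-1}e^{cd\delta}$. Consequently, $\sup_XQ(X,1+\delta)$ is polynomial in $d$ if and only if $\delta=\mathcal O(\ln d/d)$.
\end{theorem}

\begin{proof}
We use the restricted isometry property of random sign matrices \cite{BDDW}: there is $c_0>0$ such that, whenever $M>s\ge2$ and $s\ln M\le c_0d$, there are Euclidean unit vectors $z_1,\dots,z_M\in\R^d$ for which the Gram matrix of any $s$ of them has all eigenvalues in $[7/8,9/8]$. In particular,
\begin{equation}\label{rip}
|\langle z_i,z_j\rangle|\le\frac18\quad(i\ne j),\qquad
\sum_{i\in I}\langle v,z_i\rangle^2\le\frac98\|v\|_2^2\quad(|I|\le s,\ v\in\R^d).
\end{equation}

Put $\alpha=\frac12\sqrt{k^2-1}<1$, $s=\lceil500\alpha^{-2}\rceil\le1001/\delta$ and $M=\lfloor e^{c_0d/s}\rfloor$. We may assume that $d\delta\ge1$ and $M>s$. Otherwise the claim with a small $c$ follows from $Q\ge1$.

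Let $B$ be the convex hull of the points $\pm z_i$ and the Euclidean ball of radius $\alpha$. Then $\|z_i\|=1$, and the dual norm is
\[
\|u\|_*=\max\{\alpha\|u\|_2,\ \max_j|\langle u,z_j\rangle|\}.
\]

Fix $x$ and choose $u$ with $\|u\|_*\le1$ and $\langle u,x\rangle=\|x\|$. Let $H=\{j:|\langle u,z_j\rangle|>1/2\}$. By \eqref{rip}, applied to subsets of $H$ of size at most $s$, we have $|H|\le4.5\alpha^{-2}$.

Let $P$ be the orthogonal projection onto the span of $x$, $u$ and the vectors $z_j$ with $j\in H$. Its rank is at most $6.5\alpha^{-2}$. Summing \eqref{rip} over an orthonormal basis of its range, we see that at most $64\cdot\frac98\cdot6.5\alpha^{-2}<s$ indices satisfy $\|Pz_i\|_2>1/8$.

Take any other index $i$; it does not belong to $H$. For $z=\pm z_i$ put
\[
w=z-Pz,\qquad a=\frac{1+\langle u,z\rangle}{\|w\|_2^2}\in(0,2),\qquad u'=u-aw .
\]
Then $\langle u',x\rangle=\|x\|$ and $\langle u',z\rangle=-1$. For $j\in H$ we have $\langle u',z_j\rangle=\langle u,z_j\rangle$. For $j\notin H\cup\{i\}$,
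\[
|\langle u',z_j\rangle|\le\frac12+2\left(\frac18+\frac18\right)=1 .
\]
Since $w\perp u$, we also have $\alpha^2\|u'\|_2^2\le1+4\alpha^2=k^2$. Thus $\|u'\|_*\le k$, and
\[
\|x-z\|\le1+\|x\|=\langle u',x-z\rangle\le k\|x-z\| .
\]
Apply Lemma \ref{lem:hide} to the uniform measure on $\{\pm z_i\}$ with $h(x)=1+\|x\|$ and $q=s/M$. It gives $Q\ge M/(6s)$, as required. The last statement follows from this bound, Corollary \ref{cor:norm} and monotonicity in $k$.
\qed
\end{proof}

\section{Conclusion}

For every known even convex model, the base of the exponential cost lies between $\frac{k-1}2$ and $\frac{k+1}2$ in the sense of \eqref{main}, and the maximum norm shows that the constants $\pm1$ are optimal. The polynomial regime depends much more on the geometry. Among norms, its boundary ranges from $k=1+\Theta(\ln d/d)$ to $k=3$.

We did not determine the exact largest base when $k$ is not an odd integer, nor the constants in the exponents of Theorem \ref{th:lp}. Our lower bounds do not address the dependence on $\varepsilon$. It would also be interesting to treat models that are not even, to keep the queries inside a given set, and to make the running time of {\tt Duel Search} comparable with its number of calls.

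\appendix

\section{Proof for Section \ref{sec:very}}

We prove Theorem \ref{th:lp}. Here $\|\cdot\|$ is the $\ell_p$-norm, the constants $c,C$ depend only on $p$, and $\delta$ is small enough in terms of $p$. We write $z_I$ for the restriction of $z$ to a set $I$ of coordinates.

\subsection{Upper bounds}

For $\delta\le1/d$ the bound follows from Corollary \ref{cor:norm}, so let $\delta>1/d$. For $z,z'\in B$ put
\[
\Psi(x)=\|x-z\|^p-\|x-z'\|^p .
\]
We say that $x$ \emph{separates} $z$ and $z'$ if $|\Psi(x)|>6p\delta(1+\|x\|)^p$. A pair is \emph{far} if $\|z-z'\|\ge1/4$.

\begin{lemma}\label{lem:decode}
Let $\delta\le1/8$. Suppose that, under some fixed distribution, a random point separates each far pair with probability at least $q$. Then a deterministic method performs a halving with $\mathcal O(q^{-1}d\ln(1/\delta)+\delta^{-2})$ calls.
\end{lemma}

\begin{proof}
Take a $\delta$-net $S\subset B$ with $|S|\le(3/\delta)^d$. By a union bound, some set $T$ of $\mathcal O(q^{-1}d\ln(1/\delta))$ points separates all far pairs in $S$. Query $T$ and the origin.

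For each guess $y=f(0)-j\delta^2$ with $0\le j\le\lceil2/\delta^2\rceil$, choose, if possible, a point $z\in S$ such that
\begin{equation}\label{fit}
\left|\sqrt{\max\{f(x)-y,0\}}-\|x-z\|\right|\le3\delta(1+\|x\|)\quad\text{for all }x\in T .
\end{equation}
Query the chosen points and return the best one.

One guess lies in $[f(x^*)-\delta^2,f(x^*)]$. For this guess, \eqref{norm} gives
\[
0\le\sqrt{f(x)-y}-\|x-x^*\|\le2\delta(1+\|x\|).
\]
So the net point nearest to $x^*$ satisfies \eqref{fit}. By the mean value theorem, no point of $T$ separates two solutions of \eqref{fit}. Hence the point chosen for this guess is within $1/4+\delta$ of $x^*$. By \eqref{norm}, the output is within $k(1/4+\delta)\le1/2$ of $x^*$.
\qed
\end{proof}

For a set $I$ of coordinates, let $T_I$ be a $\frac14$-net of $2B\cap\R^I$, contained in this set, with $|T_I|\le17^{|I|}$.

\begin{lemma}\label{lem:block}
If $z,z'\in B$ and $a=\|z_I-z'_I\|\ge10\cdot4^p\delta$, then some point of $T_I$ separates $z$ and $z'$.
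\end{lemma}

\begin{proof}
By symmetry assume $\|z_{I^c}\|\le\|z'_{I^c}\|$. Let $v=(z_I-z'_I)/a$, take $x\in T_I$ within $1/4$ of $z_I+v$, and put $w=x-z_I$. Then $\|w-v\|\le1/4$ and $\|w\|\ge3/4$. Convexity of $t\mapsto\|w+tv\|$ gives
\[
\|x-z'_I\|=\|w+av\|\ge\|w\|+a(\|w\|-\|w-v\|)\ge\|w\|+a/2 .
\]
Therefore $|\Psi(x)|\ge p(3/4)^{p-1}a/2>6p\delta\,3^p\ge6p\delta(1+\|x\|)^p$.
\qed
\end{proof}

\textbf{The case $p\ge2$.} Let $s=\lceil Cd\delta^p\rceil\le d$, and split the coordinates into at most $2d/s$ blocks of size at most $s$. For a far pair, some block $I$ has
\[
\|z_I-z'_I\|\ge\frac14\left(\frac s{2d}\right)^{1/p}\ge10\cdot4^p\delta,
\]
provided that $C$ is large. So the uniform distribution on the union of the nets $T_I$ satisfies Lemma \ref{lem:decode} with $q=17^{-s}/d$.

\textbf{The case $p<2$.} Put $\Lambda=\ln(1/\delta)$ and $t_0=d^{-1/p}/16$. We describe $\mathcal O(\Lambda)$ fixed distributions such that every far pair is separated under one of them with probability at least $d^{-C}e^{-Cd\delta^2\Lambda}$. Lemma \ref{lem:decode}, applied to their uniform mixture, then gives the result.

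Fix a far pair and let $v=z-z'$. Call a coordinate \emph{large} if $|v_i|^p\ge1/(d\delta^2)$. Since $\|v\|^p\le4$, there are at most $s=\lceil4d\delta^2\rceil$ large coordinates. If they carry norm at least $1/16$, then by Lemma \ref{lem:block} we can use the uniform distribution on $\bigcup_{|I|=s}T_I$. This set has at most $(17ed/s)^s\le d^Ce^{Cd\delta^2\Lambda}$ points.

Suppose that the large coordinates carry norm less than $1/16$. The coordinates with $|v_i|<t_0$ carry norm at most $1/16$. So do those with $32|v_i|<|z_i|+|z'_i|$. Hence the remaining coordinates carry norm at least $1/16$. They fall into $\mathcal O(\Lambda)$ classes $t\le|v_i|<2t$, where $t=2^jt_0\le2$, $j\ge0$ and $t^p<1/(d\delta^2)$. One class $I$ satisfies
\[
c/\Lambda\le w:=|I|\,t^p\le4 .
\]

Let $\tau=128t$ and $\theta=\frac12(t_0/t)^p\le\frac12$. Define a distribution $P_t$ under which the coordinates of $x$ are independent, equal to $\pm\tau$ with probability $\theta/2$ each and to zero otherwise. It depends only on $t$. Let $E$ be the set of points that separate our pair. We bound $P_t(E)$ by a change of measure.

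Write $\Psi(x)=\sum_i\Psi_i(x_i)$, where $\Psi_i(y)=|y-z_i|^p-|y-z'_i|^p$, and let $\sigma_i$ be the sign of $v_i$. For $i\in I$ we have $|z_i|,|z'_i|\le\tau/2$. By the mean value theorem,
\[
\Psi_i(-\sigma_i\tau)-\Psi_i(\sigma_i\tau)\ge2p(\tau/2)^{p-1}|v_i|\ge t^p .
\]
For $0<\xi\le1/2$, obtain product measures $P_\pm$ from $P_t$ by moving probability $\xi$ from $0$ to $\mp\sigma_i\tau$ in each coordinate $i\in I$. Then
\[
\EE_+\Psi-\EE_-\Psi\ge\xi w .
\]

Under $P_\pm$, the variable $\|x\|^p$ is a sum of independent terms in $[0,256^p]$. Its mean is at most $8^p/2+2\cdot128^p$. So $F=(1+\|x\|)^p$ satisfies $\EE_\pm F^2\le C_1^2$ with an absolute constant $C_1$. We have $|\Psi|\le F$ everywhere and $|\Psi|\le12\delta F$ outside $E$. By the Cauchy--Schwarz inequality,
\[
\xi w\le24C_1\delta+C_1\left(\sqrt{P_+(E)}+\sqrt{P_-(E)}\right).
\]

Take $\xi=26C_1\delta/w$, which is at most $1/2$ for small $\delta$. Then one of the two measures, call it $P'$, has $P'(E)\ge\delta^2$. A second application of the Cauchy--Schwarz inequality gives
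\[
\delta^4\le P_t(E)\,\EE_{P_t}\!\left(\frac{dP'}{dP_t}\right)^2
=P_t(E)\left(1+\frac{2\xi^2}\theta+\frac{\xi^2}{1-\theta}\right)^{|I|}
\le P_t(E)\,e^{3|I|\xi^2/\theta}.
\]
Finally, $|I|\xi^2/\theta=2\cdot16^pd\,w\xi^2\le Cd\delta^2\Lambda$, and $\delta^4\ge d^{-4}$. This proves the upper bounds.

\subsection{Lower bounds}

\textbf{The case $p\ge2$.} We use concentration on uniformly convex balls \cite{GM}, with the short proof from \cite{ABV}. Let $\nu$ be uniform on $B$ and put
\[
q=(1-(\delta/4)^p)^{d/p}\ge2^{-d}.
\]
Given $x$, choose $a$ such that $U=B\cap(x+aB)$ has measure $q$. Comparing volumes gives $a\ge1/2$. Put $h(x)=ka$ and $V=\{z\in B:\|x-z\|>ka\}$.

Points $z\in U$ and $z'\in V$ are at distance at least $\delta/2$. Clarkson's inequality gives
\[
\left\|\frac{z+z'}2\right\|^p\le1-\left\|\frac{z-z'}2\right\|^p\le1-(\delta/4)^p .
\]
By the Brunn--Minkowski inequality, $\sqrt{q\,\nu(V)}\le q$, so $\nu(V)\le q$. Outside $U\cup V$ we have $\|x-z\|\le h(x)\le k\|x-z\|$. Lemma \ref{lem:hide} yields
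\[
Q\ge\frac1{12q}\ge\frac1{12}\exp\left(\frac dp\left(\frac\delta4\right)^p\right).
\]

\textbf{The case $p<2$.} Let $J=\lfloor(2-p)\log_2(1/\delta)\rfloor\ge1$. We may assume $d\delta^2J\ge1$, since otherwise $Q\ge1$ suffices. Then $dJ\ge\delta^{-2}\ge4^J$, so $J\le d$.

Let $z_1,\dots,z_d$ be independent symmetric variables such that $|z_i|^p=2^j$ with probability $2^{-j}$ for $j=1,\dots,J$, and $z_i=0$ otherwise. The integer $\|z\|^p$ has mean $dJ$ and variance at most $2d/\delta$. By Chebyshev's inequality, it is within $dJ/4$ of its mean with probability at least $1-32\delta\ge1/2$. So there is $R$ with
\[
|R^p-dJ|\le\frac{dJ}4,\qquad\mathbb P(\|z\|=R)\ge\frac1{2dJ}.
\]
Let $\nu$ be the law of $z$ conditioned on $\|z\|=R$. It is symmetric. All expectations below are unconditional.

Fix $x$, and put
\begin{gather*}
W=dJ+\|x\|^p,\qquad H=\EE\|x-z\|^p+R^p-dJ,\\
Y_i=|x_i-z_i|^p-|x_i|^p-|z_i|^p .
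\end{gather*}
Symmetry and convexity give $\EE|x_i-z_i|^p\ge\max\{|x_i|^p,J\}$. Hence $H\ge W/2-dJ/4\ge W/4$. On the event $\|z\|=R$,
\[
\|x-z\|^p=H+\sum_i(Y_i-\EE Y_i).
\]
Define $h(x)=((1+\delta/3)H)^{1/p}$. Since $\frac{1+\delta/3}{1-\delta/3}\le1+\delta$, on this event we have $\|x-z\|\le h(x)\le k\|x-z\|$ whenever
\begin{equation}\label{dev}
\Big|\sum_i(Y_i-\EE Y_i)\Big|\le\frac{\delta W}{12}.
\end{equation}

For $0\le a\le b$ we have $|(b\pm a)^p-b^p-a^p|\le5ab^{p-1}$. Thus
\begin{equation}\label{Y}
|Y_i|\le5\min\{|x_i|,|z_i|\}\,\max\{|x_i|,|z_i|\}^{p-1}.
\end{equation}
If $x_i=0$, then $Y_i=0$. Otherwise, with $t_j=2^{j/p}$,
\[
\EE Y_i^2\le25|x_i|^p\sum_{j=1}^J\min\left\{\frac{|x_i|}{t_j},\frac{t_j}{|x_i|}\right\}^{2-p}\le C|x_i|^p .
\]
The sum is bounded by two geometric series because $p<2$.

If $|x_i|\ge240t_J/\delta$, then \eqref{Y} gives $|Y_i|\le\delta|x_i|^p/48$. Such coordinates contribute at most $\delta W/24$ to the left side of \eqref{dev}. For all other coordinates,
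\[
|Y_i|\le5t_J(240t_J/\delta)^{p-1}\le1200\cdot2^J\delta^{1-p}\le1200/\delta,
\]
and their variances sum to at most $CW$. By Bernstein's inequality, their contribution exceeds $\delta W/24$ with probability at most $2e^{-c\delta^2W}\le2e^{-cd\delta^2J}$.

After conditioning, \eqref{dev} fails with probability at most $q=4d^2e^{-cd\delta^2J}$. Since $J\ge c\ln(1/\delta)$, Lemma \ref{lem:hide} completes the proof.
\qed

\end{document}
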